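# Accurate Assessment of Every Examinee via Process Data: Efficient Rao–Blackwellization without Sufficiency for Exchangeable Items

Claude

*Autonomous unpublished manuscript*

## Abstract

A score that uses process data can be more precise on average and yet much worse for examinees with unusual working styles. We show how to refine a response-based score so that, for almost every examinee, its expectation is unchanged and its risk under every convex loss is no larger. The refinement needs no sufficient statistic and no model for the processes. It is computed from the population distribution of the observed data.

For exchangeable binary items, this exact guarantee is compatible with asymptotic efficiency. With $o(J)$ items added to a $J$-item test, the refined total score asymptotically has the smallest variance available to any bounded unbiased score, for almost all examinees at once. If the number of added items is random with mean $o(J)$, it attains the Cramér–Rao bound at regular interior points of any smooth identifiable model with compact parameter set, without knowing the model. Added items cannot be avoided in general, but the first result needs none when a nontrivial unbiased partial-credit rule exists. For fixed forms of different items, the exact guarantee holds under an overlap condition.

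**Keywords:** process data; measurement invariance; partial credit; Rao–Blackwellization; comparison of experiments

## 1. Introduction

A test score should be precise, and it should not depend systematically on anything but the ability it reports. Computer-based items record the actions behind each response, and these process data bear on both requirements. They hold information about ability that the final response omits. They also reflect habits, strategies and familiarity with the interface.

Zhang, Wang, Qi, Liu and Ying (2021) showed how to gain precision without modelling the processes in detail. They regress the score on a held-out item on the processes of the other items. If those processes follow a one-parameter exponential family, the fitted value is sufficient. Conditioning on it then cannot increase the mean squared error (MSE) at any ability level.

Their analysis leaves two difficulties. The exponential family is a strong restriction. Moreover, the guarantee is an average over construct-irrelevant traits, and the authors identify validity as a separate, unresolved issue. Section 3.1 gives a model that meets all their assumptions and in which working style alone drives the score to nearly its maximum.

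We ask whether a process-based score, built without a process model, can have three properties together.

1. Every examinee has exactly the same expected score as under conventional scoring.
2. No examinee has a larger risk, under any convex loss and at any test length.
3. In long tests the score uses all the information in the processes.

We obtain the first two for fixed test forms whose items overlap in the traits they reflect (Theorem 2). Our main results, Theorems 3 and 4, obtain all three for exchangeable items, at the cost of a vanishing fraction of supplementary items. Theorem 3 needs no smoothness and gives optimality among bounded unbiased scores. Theorem 4 gives the Cramér–Rao bound in smooth finite-dimensional models. Like the theory of Zhang et al., these results treat the population distribution of the observed data as known.

The idea is to replace conditioning by resimulation. From the observed processes we compute a probability distribution for a new set of responses. It is arranged so that the new responses have exactly the same law as the real ones for every examinee. We then average the conventional score over this distribution. The difficulty is efficiency, because efficient unbiased corrections generally produce negative probabilities. We keep the probabilities nonnegative by moving only a compactly supported part of the distribution, whose shape is a subsolution of the heat equation.

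Several ingredients are known. A law-preserving resimulation is a garbling in the sense of Blackwell (1953). The averaging step is the Jensen argument of Blackwell (1947), and for one binary item it is the extremal property of the Bernoulli law used by Hoeffding (1963). Exact simulation from unbiased estimates in $[0,1]$ underlies Bernoulli factories (Keane & O'Brien, 1994; Nacu & Peres, 2005; Łatuszyński et al., 2011). Our moment condition is of instrumental-variable type (Newey & Powell, 2003). Products of replicates are used to remove noise from such conditions by Bibaut, Kallus and Lal (2024), and doubling arguments are used to identify mixtures by Vandermeulen and Scott (2019).

The closest results have different aims. Portnoy (1977) proves that minimum variance unbiased estimators are efficient in exponential families. Mu et al. (2021) characterize exact large-sample garbling for two parameter values. In psychometrics, Y. Chen (2020) scores processes through a parametric model, and L. Chen, Zhang and Liu (2025) use process data to reduce differential item functioning between observed groups. We know of no earlier result that combines exact convex-order improvement with asymptotic efficiency in general models.

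Section 2 gives the formulation, procedures and theorems. Section 3 works through three examples, and Section 4 discusses implications and limits. Proofs are in the Appendix.

## 2. Score Refinement with Processes and Responses

### 2.1. Statistical Formulation

An examinee is a point $\omega$ drawn from a population distribution $\Pi$. It comprises the ability $\theta$ and any number of other persistent traits. Item $j$ yields a process record $X_j$ in a standard Borel space, and the response $Y_j\in\{0,1\}$ is a function of $X_j$. Write $\mathbf Y=(Y_1,\dots,Y_J)$, $S=\sum_jY_j$, and $\mathbf X_{-j}$ for the records of the items other than $j$.

The symbols $P_\omega$, $E_\omega$ and $\operatorname{Var}_\omega$ refer to one examinee, and $P$ and $E$ to the population. *Every examinee* means every $\omega$ outside a single $\Pi$-null set, which does not depend on the estimator, the loss or the test length.

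Let $R$ be either $\mathbf Y$ or $S$. A **rescoring** of $R$ is a probability vector $K$ on the values of $R$, computed from the examinee's data, such that

$$
E_\omega K(r)=P_\omega(R=r)\qquad\text{for all } r \text{ and every examinee.}\tag{1}
$$

Given a response-based estimator $\hat\theta_{\mathbf Y}=\hat\theta(R)$, such as the expected a posteriori estimator, its refinement is

$$
\hat\theta_{\mathbf X}=\sum_r\hat\theta(r)K(r).\tag{2}
$$

The method of Zhang et al. has this form, with (1) required only conditionally on $\theta$.

### 2.2. Procedure

The first procedure works item by item.

**Procedure 1 (Unbiased partial credit).**

1. For each $j$, consider the functions $g$ with values in $[0,1]$ that satisfy
$$E[\,g(X_j)-Y_j\mid \mathbf X_{-j}\,]=0.\tag{3}$$
Let $g_j$ be the one that minimizes $E\,g(X_j)^2$.
2. Set $K(\mathbf y)=\prod_j g_j(X_j)^{y_j}\{1-g_j(X_j)\}^{1-y_j}$.

The feasible set is closed and convex in $L^2$ and contains $Y_j$, so $g_j$ exists and is unique.

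The second procedure rescores the total $S$ when the items are identically distributed given $\omega$. A **control** of size $m$ is a bounded statistic $h$ of a block of $m$ items, with $E_\omega h=0$ for every examinee. In Theorem 4, a control may also use independent randomization and fresh supplementary items. Controls can be recognized from the observed distribution. If $h'$ is the same statistic computed on other items, then

$$
E[hh']=\int (E_\omega h)^2\,d\Pi(\omega).\tag{4}
$$

The inputs are a finite set $\mathcal H$ of controls of size $m$, which are bounded by $B$ and include $0$, and numbers $\varepsilon\in(0,1/2]$ and $\kappa>0$. Let $\gamma(v,x)$ be the $N(0,v)$ density. Fix a smooth convex function $\Psi$ with $\Psi(z)=0$ for $z\le\kappa$ and $\Psi(z)=z-2\kappa$ for $z\ge3\kappa$. Put

$$u(v,x)=\Psi(\gamma(v,x)).$$

**Procedure 2 (Efficient rescoring of the total).** Let $n=\lfloor(1-\varepsilon)J/m\rfloor$ and $n_0=J-mn$.

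1. *Start.* Give each of the first $n_0$ items a credit $g_i$ in one of two ways.
   - Start A: $g_i=g(X_i)$, for a $[0,1]$-valued rule $g$ satisfying (3).
   - Start B: $g_i=(Y_i+Y_i')/2$, where $Y_i'$ is the response to a supplementary item.

   Let $\mu_0$ be the law of a sum of independent Bernoulli$(g_i)$ variables. Set $c_0=\sum g_i$ and $v_0=J^{-1}\sum g_i(1-g_i)$.

2. *Selection.* Form $\lfloor n_0/m\rfloor$ blocks from these items. Choose the $h\in\mathcal H$ with the smallest average of $(W+h)^2$, where $W$ is the block total.

3. *Update.* Split the remaining items into $n$ blocks, with totals $W_i$ and control values $h_i$. Define
$$\Delta_i=h_i(1-2W_i)-h_i^2,\qquad c_i=c_{i-1}+W_i+h_i,\qquad v_i=v_{i-1}+\Delta_i/J.$$
For integers $s$, let $U_i(s)=J^{-1/2}u\big(v_i,(s-c_i)/\sqrt J\big)$ if $v_i\ge1/J$, and $U_i(s)=0$ otherwise. Set
$$\mu_i(s)=\mu_{i-1}(s-W_i)+\chi_i\,h_i\{U_{i-1}(s-1)-U_{i-1}(s)\}.\tag{5}$$
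Here $\chi_i=1$ if
$$\mu_{i-1}(s-w)\ge B\,|U_{i-1}(s-1)-U_{i-1}(s)|\quad\text{for all } s \text{ and all } w\in\{0,\dots,m\},$$
and $\chi_i=0$ otherwise.

4. *Output.* Set $K=\mu_n$. The refined total score is $T_J=\sum_s sK(s)$.

The first term of (5) adds the observed block total. The second moves the bulk of the distribution by a further $h_i$ and has expectation zero. The switch $\chi_i$, fixed before block $i$ is seen, prevents negative probabilities.

### 2.3. Theoretical Analysis

The first result is elementary. It shows that rescorings are exactly the linear refinements that harm no examinee.

**Theorem 1.** *If $K$ is a rescoring, then for every examinee, every real-valued $\hat\theta$ and every convex function $L$,*

$$
E_\omega\hat\theta_{\mathbf X}=E_\omega\hat\theta_{\mathbf Y},\qquad E_\omega L(\hat\theta_{\mathbf X})\le E_\omega L(\hat\theta_{\mathbf Y}).\tag{6}
$$

*Conversely, any refinement that is linear in $\hat\theta$ and always satisfies (6) has the form (2) for a rescoring $K$.*

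The function $L$ may depend on $\omega$, so (6) covers the MSE for any target.

To construct rescorings we need assumptions on how items relate to examinees.

**C1 (Local independence).** Given $\omega$, the records are independent. Each has a density, jointly measurable in $\omega$ and the record, with respect to a measure free of $\omega$.

The next assumption says that whatever affects one item also shows in the rest of the test. Let $\mathcal L_j$ be the space of functions $\omega\mapsto E_\omega\varphi(X_j)$ with $\varphi$ bounded. Define $\mathcal L_{-j}$ in the same way from $\mathbf X_{-j}$.

**C2 (Overlap).** For each $j$, $\mathcal L_j$ lies in the closure of $\mathcal L_{-j}$ in $L^2(\Pi)$.

This holds if each item has a parallel item in the test. It also holds if each $\mathbf X_{-j}$ is $L^2$-complete for $\omega$.

Let $\mathcal M_j$ be the space of regressions $E[\varphi(\mathbf X_{-j})\mid X_j]$ with $\varphi$ bounded.

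**Theorem 2.** *Under C1 and C2, any $[0,1]$-valued solutions $g_j$ of (3) give a rescoring in step 2 of Procedure 1. Thus (6) holds, and*

$$\operatorname{Var}_\omega\Big(\sum_jg_j\Big)=\operatorname{Var}_\omega(S)-\sum_jE_\omega\, g_j(1-g_j).$$

*(a) If some $M\in\mathcal M_j$ has $(2Y_j-1)M>0$ almost surely, then $Y_j$ is the only solution.*

*(b) If $\mathcal M_j$ is finite-dimensional and $P\{(2Y_j-1)M<0\}>0$ for each nonzero $M\in\mathcal M_j$, then the population logistic regression of $Y_j$ on $\mathcal M_j$ is a solution with $0<g_j<1$. The logistic model need not be correct.*

For efficiency we consider parallel items, or items generated independently from a common source. In the second case $X_j$ includes the identity of the item.

**C3 (Exchangeability).** Given $\omega$, all items, including supplementary ones, have the same law $q_\omega$.

C3 implies C2 when $J\ge2$. Let $\tau(\omega)=E_\omega Y_1$ be the true score. Our benchmark, in the spirit of Barankin (1949), is

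$$
V(\omega)=\inf\, m\operatorname{Var}_\omega(\hat\tau).\tag{7}
$$

The infimum runs over all $m\ge1$ and all bounded $\hat\tau(X_1,\dots,X_m)$ that are unbiased for $\tau$ for $\Pi$-almost all examinees. The competitor $\hat\tau$ may be tailored to the particular $\omega$. In a parametric model with Fisher information $I(\omega)$ per record, write

$$V_{\rm CR}(\omega)=\nabla\tau(\omega)^\top I(\omega)^{-1}\nabla\tau(\omega).$$

This is the Cramér–Rao bound when the model is known and all of the examinee's traits are unknown.

**Theorem 3 (Fixed length).** *Assume C1 and C3. The inputs of Procedure 2 can be chosen for each $J$, from the distribution of the observed data alone, so that the following hold.*

*(a) For every $J$, the output is a rescoring of the $J$-item total. Thus (6) holds for every estimator based on that total.*

*(b) With start B, the procedure uses a nonrandom number $o(J)$ of supplementary items, and*

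$$J\operatorname{Var}_\omega(T_J/J)\to V(\omega)\qquad\text{for every examinee.}$$

*With start A it uses no supplementary items, and the same limit holds for every examinee with $E_\omega\, g(1-g)>0$.*

*(c) Suppose that records take finitely many values and that $\Pi$ has a density on an open subset of $\mathbb R^d$. Suppose that on this set the probabilities $q_\omega(x)$ are positive rational functions of $\omega$ and $I(\omega)$ is nonsingular. Then $V=V_{\rm CR}$ almost everywhere.*

Outside the setting of (c), exact unbiasedness at a fixed length may itself cost information. A small random number of supplementary items removes this cost.

Call the model **smooth** if $\Pi$ is concentrated on a compact set $\Omega\subset\mathbb R^d$, the laws $q_\omega$, $\omega\in\Omega$, are distinct, and each $\omega\mapsto q_\omega(A)$ is continuous on $\Omega$ and infinitely differentiable in its interior. Call an interior point **regular** if $\nabla q_\omega(A)=E_\omega[\dot\ell\,1_A]$ for all measurable $A$, for a square-integrable score $\dot\ell$ with nonsingular $I(\omega)=E_\omega\dot\ell\dot\ell^\top$.

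**Theorem 4 (Random length).** *Assume C1 and C3. The inputs of Procedure 2 with start B can be chosen for each $J$, from the distribution of the observed item sequence alone, so that the expected number of supplementary items is $o(J)$ and the output is a rescoring of the $J$-item total for every $J$. If the model is smooth, then also*

$$\limsup_{J\to\infty}J\operatorname{Var}_\omega(T_J/J)\le V_{\rm CR}(\omega)\qquad\text{for every examinee at a regular point.}$$

Both theorems transfer to the ability scale. Let $\hat\theta_{\mathbf Y}=t(S/J)$ estimate $\theta=t(\tau)$, where $t$ is Lipschitz and differentiable at $\tau(\omega)$. The error of the linear approximation to $t(S/J)$ has mean square $o(1/J)$, and by (6) so does its refinement. Hence

$$J\,E_\omega(\hat\theta_{\mathbf X}-\theta)^2=t'(\tau)^2\,J\operatorname{Var}_\omega(T_J/J)+o(1).$$

The last result concerns learning partial credit from a finite sample. Write $\beta_g(\omega)=E_\omega g(X_1)-\tau(\omega)$.

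**Proposition 1.** *Assume C1 and C3, and let $N$ independent examinees answer two items each. Let $\mathcal G$ be a finite class of $[0,1]$-valued rules that contains the response itself. Fix $b\ge0$ and $\alpha\in(0,1)$, and put $e_N=\{2\log(4|\mathcal G|/\alpha)/N\}^{1/2}$. Let $\hat g$ maximize the sample mean of $g(X_1)\{1-g(X_1)\}$ among the rules for which the sample mean of $\{g(X_1)-Y_1\}\{g(X_2)-Y_2\}$ is at most $b+e_N$. With probability at least $1-\alpha$,*

$$\int\beta_{\hat g}^2\,d\Pi\le b+2e_N,\qquad E\,\hat g(1-\hat g)\ge\max_{g\in\mathcal G:\ \int\beta_g^2d\Pi\le b}E\,g(1-g)-e_N/4.$$

*For any rule $g$, an examinee's MSE for $\tau$ under the mean credit on $J$ items exceeds that under $S/J$ by at most $\beta_g^2+\{|\beta_g|-E_\omega\, g(1-g)\}/J$.*

## 3. Examples

### 3.1. Improvement at Every Ability Level Does Not Protect Individuals

Let $\theta$ and a style $\eta$ be independent standard normal variables. Given both, let $Y_j$ have log odds $\theta$, and let $Z_j\sim N(\theta+\eta,1)$ be an independent process feature. The assumptions of Zhang et al. hold, with sufficient statistic $\sum_{k\ne j}(Y_k+Z_k/J)$.

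Given that this statistic equals $t$, the total of the other items equals $s$ with probability proportional to

$$\binom{J-1}{s}\exp\Big\{-\frac{J(t-s)^2}{2(J-1)}\Big\}.$$

This law concentrates at $s=J-1$ as $t\to\infty$. So as $\eta\to\infty$, their refinement of the proportion correct has a limit of at least $1-1/J$, whatever the ability. At $\theta=0$ its limiting MSE is at least $(1/2-1/J)^2$, against $1/(4J)$ for the proportion correct.

### 3.2. Full Efficiency Where Sufficiency Gives Nothing

Keep the same population, and let $\tau=\Phi(\theta)$ be the normal ogive. Besides $Y_j$, each item yields independent features $Z_{j1}\sim N(\theta+\eta,1/4)$ and $Z_{j2}\sim N(\eta,1/4)$. The log odds are not affine in $\theta$, so $S$ is part of the minimal sufficient statistic. Classical Rao–Blackwellization therefore leaves every function of $S$ unchanged.

Put $Z_j=Z_{j1}-Z_{j2}$. The credit $g=\Phi(\sqrt2\,Z_j)$ is unbiased for $\tau$ for every examinee and lies in $(0,1)$. At $\theta=0$ it is uniform, with variance $1/12$ instead of $1/4$. One item is then worth three, at any test length.

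The estimators $(1-\lambda)\bar Y+\lambda\,\Phi\big(\bar Z/\sqrt{1-1/(2m)}\big)$ on $m$ items are also bounded and unbiased. Letting $m\to\infty$ and optimizing $\lambda$ shows that

$$V(\omega)=\Big\{\frac1{\tau(1-\tau)}+\frac2{\Phi'(\theta)^2}\Big\}^{-1}=V_{\rm CR}(\omega).$$

Start A therefore gives exact improvement and full efficiency with no supplementary items. At $\theta=0$, one item is asymptotically worth $1+\pi$.

### 3.3. Supplementary Items Are Sometimes Necessary

Let $X_j=(Y_j,Z_j)$ have independent Bernoulli components with means $\tau$ and $1/4+\tau/2$, where $\tau$ has a density on $(0,1)$. Theorem 3(c) applies, and $V<\tau(1-\tau)$.

Consider a rescoring of $S$ that uses only the $J$ items. Then (1) is a polynomial identity in $\tau$. Suppose that a data pattern with total $s'$ gave positive mass to some $s>s'$. As $\tau\to0$, the left side of (1) would be at least a constant times $\tau^{s'}$, while the right side is $O(\tau^s)$. So the rescoring never raises the total. Since it preserves the mean, it is the identity.

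In this model no rescoring gains anything with $J$ items, while $J+o(J)$ items give full efficiency.

## 4. Discussions

### 4.1. Findings and Implications

For exchangeable items, protecting every examinee costs nothing to first order relative to unbiased scoring. In smooth models, with a random test length, it costs nothing relative to the Cramér–Rao bound.

The exact guarantee carries over much of the validity evidence for the conventional score. If the expected conventional score depends only on $\theta$, so does the expected refined score, in every observed or latent subgroup. True-score variance is unchanged and error variance is no larger, so reliability cannot fall. Covariance with any criterion that is independent of the test given $\omega$ is also unchanged, so the absolute correlation with that criterion cannot fall.

### 4.2. Practical Considerations

Procedure 1 is a convex program and applies to short tests. Procedure 2 establishes what is attainable in long tests. Our proof gives no useful rate of convergence, and we have not evaluated either procedure on data. When supplementary items are used, the exact comparison is with the $J$-item test that omits them.

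The guarantee covers the calibration population. It does not cover new behaviour produced by coaching. A rescoring also preserves any bias already present in the responses. For a fixed form, C2 is a substantive assumption, and our assumptions neither imply nor follow from those of Zhang et al.

### 4.3. Future Extensions

Three questions remain open here. The first is efficiency for fixed forms and adaptive tests. The second is a finite-sample theory for Procedure 2 with estimated controls. The third is how few supplementary items suffice.

## References

Barankin, E. W. (1949). Locally best unbiased estimates. *Annals of Mathematical Statistics, 20*, 477–501.

Beskos, A., Papaspiliopoulos, O., Roberts, G. O., & Fearnhead, P. (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *Journal of the Royal Statistical Society B, 68*, 333–382.

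Bibaut, A., Kallus, N., & Lal, A. (2024). Nonparametric jackknife instrumental variable estimation and confounding robust surrogate indices. arXiv:2406.14140.

Blackwell, D. (1947). Conditional expectation and unbiased sequential estimation. *Annals of Mathematical Statistics, 18*, 105–110.

Blackwell, D. (1953). Equivalent comparisons of experiments. *Annals of Mathematical Statistics, 24*, 265–272.

Chen, L., Zhang, S., & Liu, J. (2025). Reducing differential item functioning via process data. arXiv:2504.00136.

Chen, Y. (2020). A continuous-time dynamic choice measurement model for problem-solving process data. *Psychometrika, 85*, 1052–1075.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics, 19*, 293–325.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association, 58*, 13–30.

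Keane, M. S., & O'Brien, G. L. (1994). A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation, 4*, 213–219.

Łatuszyński, K., Kosmidis, I., Papaspiliopoulos, O., & Roberts, G. O. (2011). Simulating events of unknown probabilities via reverse time martingales. *Random Structures & Algorithms, 38*, 441–452.

Mu, X., Pomatto, L., Strack, P., & Tamuz, O. (2021). From Blackwell dominance in large samples to Rényi divergences and back again. *Econometrica, 89*, 475–506.

Nacu, Ş., & Peres, Y. (2005). Fast simulation of new coins from old. *Annals of Applied Probability, 15*, 93–115.

Newey, W. K., & Powell, J. L. (2003). Instrumental variable estimation of nonparametric models. *Econometrica, 71*, 1565–1578.

Portnoy, S. (1977). Asymptotic efficiency of minimum variance unbiased estimators. *Annals of Statistics, 5*, 522–529.

Vandermeulen, R. A., & Scott, C. D. (2019). An operator theoretic approach to nonparametric mixture models. *Annals of Statistics, 47*, 2704–2733.

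Zhang, S., Wang, Z., Qi, J., Liu, J., & Ying, Z. (2021). Accurate assessment via process data. arXiv:2103.15034.

## Appendix: Proofs

### Proof of Theorem 1

Equation (1) gives the equality in (6). Jensen's inequality gives $L(\hat\theta_{\mathbf X})\le\sum_rL(\hat\theta(r))K(r)$, and taking expectations gives the inequality.

For the converse, let $K(r)$ be the refinement of the indicator of $\{R=r\}$. The equality in (6) gives (1). The choice $L(z)=\max(-z,0)$ gives $K(r)\ge0$. Applying $L(z)=|z-1|$ to the constant estimator $1$ gives $\sum_rK(r)=1$. Linearity gives (2). ∎

### Proof of Theorem 2

Let $\beta(\omega)=E_\omega(g_j-Y_j)$, so that $\beta\in\mathcal L_j$. By C1 and (3), for every bounded $\varphi$,

$$\int\beta(\omega)\,E_\omega\varphi(\mathbf X_{-j})\,d\Pi=E[(g_j-Y_j)\varphi(\mathbf X_{-j})]=0.$$

By C2, $\beta$ is orthogonal to itself, so $\beta=0$. Independence now gives (1). The variance formula follows from $E_\omega g_j^2=E_\omega Y_j-E_\omega\, g_j(1-g_j)$.

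Condition (3) is equivalent to $E[(Y_j-g)M]=0$ for all $M\in\mathcal M_j$. In case (a), $(Y_j-g)M$ is nonnegative and vanishes only where $g=Y_j$, which proves the claim.

In case (b), the logistic loss $E\log\{1+e^{-(2Y_j-1)M}\}$ is at least $E\max\{-(2Y_j-1)M,0\}$. This lower bound is continuous, positively homogeneous, and positive on the unit sphere of $\mathcal M_j$. The loss therefore has a minimizer $M^*$. Its first-order condition is (3) for $g=1/(1+e^{-M^*})$. ∎

### Two Lemmas

Theorems 3 and 4 rest on the following lemma. Write

$$a(\omega)=E_\omega\, g_1(1-g_1),\qquad V_{\mathcal H}(\omega)=\min_{h\in\mathcal H}\operatorname{Var}_\omega(W+h)/m.$$

**Lemma 1.** *Under C1 and C3, Procedure 2 always returns a rescoring of $S$. Given $m$, $B$, $|\mathcal H|$ and $\varepsilon$, there are $\kappa$, $\Psi$ and $J_0$, depending only on these four numbers, such that*

$$\operatorname{Var}_\omega(T_J)/J\le V_{\mathcal H}(\omega)+\varepsilon$$

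*for all $J\ge J_0$ and every examinee with $a(\omega)\ge\varepsilon$.*

**Proof.** *Step 1: properties of $u$.* Since $0\le\Psi'\le1$,

$$\min(\gamma,\kappa)\le\gamma-u\le\min(\gamma,2\kappa).\tag{8}$$

Since $|x|\gamma(v,x)<1$, we have $u(v,x)=0$ for $|x|\ge1/\kappa$. The heat equation $\gamma_v=\frac12\gamma_{xx}$ gives

$$k(v,x):=\tfrac12u_{xx}-u_v=\tfrac12\Psi''(\gamma)\,\gamma_x^2\ge0.\tag{9}$$

*Step 2: exactness.* Let $\mathcal F_i$ be generated by everything used in the start, the selection and the first $i$ updates. Then $\chi_i$ and $U_{i-1}$ are $\mathcal F_{i-1}$-measurable.

The definition of $\chi_i$ keeps $\mu_i$ nonnegative. The last term of (5) sums to zero over $s$, so $\mu_i$ is a probability vector. That term also has conditional mean zero. Hence

$$E_\omega[\mu_i\mid\mathcal F_{i-1}]=\mu_{i-1}*\mathrm{Bin}(m,\tau).$$

The starting credits are independent with mean $\tau$, by Theorem 2 in the case of start A. So $E_\omega\mu_0=\mathrm{Bin}(n_0,\tau)$ and $E_\omega\mu_n=\mathrm{Bin}(J,\tau)$. This is (1). It also shows that $\mu_n$ is almost surely supported on $\{0,\dots,J\}$.

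Taking first moments in (5) gives

$$T_J=c_0+\sum_{i=1}^n(W_i+\lambda_ih_i),\qquad\lambda_i=\chi_i\sum_sU_{i-1}(s).\tag{10}$$

Here $0\le\lambda_i\le2$, because $U_{i-1}$ is bounded by a normal density of variance at least one. It remains to show that $\lambda_i$ is usually close to one.

Fix $\kappa$, $\Psi$ and a number $A\ge1$. Below, all constants and $o(1)$ terms depend only on these and on $m,B,|\mathcal H|,\varepsilon$. Put $v_*=\varepsilon^2/4$ and $v^*=1+B(2m+1)+B^2$. Then $v_i\le v^*$ always.

*Step 3: the start and the selection.* Write $\sigma_h^2=\operatorname{Var}_\omega(W+h)$. All the variables $W+h$ have the same mean, and $n_0\ge\varepsilon J$. By Hoeffding's inequality, with probability $1-o(1)$ we have $v_0\ge2v_*$ and the selected control satisfies

$$\sigma_h^2\le mV_{\mathcal H}(\omega)+J^{-1/4}.$$

Condition on $\mathcal F_0$, on this event. Since $0\in\mathcal H$,

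$$E_\omega[\Delta_i\mid\mathcal F_{i-1}]=\operatorname{Var}_\omega W-\sigma_h^2\ge-J^{-1/4}.\tag{11}$$

Under $\mu_0$, the characteristic function of $(s-c_0)/\sqrt J$ differs from $e^{-v_0t^2/2}$ by $o(1)$ on bounded sets. Its modulus is at most $e^{-2v_0t^2/\pi^2}$ for $|t|\le\pi\sqrt J$, because

$$|1-g+ge^{\mathrm it}|^2=1-2g(1-g)(1-\cos t).$$

Fourier inversion gives $\sqrt J\mu_0(s)=\gamma(v_0,(s-c_0)/\sqrt J)+o(1)$, uniformly in $s$.

Put $\rho_i=\mu_i-U_i$, and let $\mathcal Z$ be the set of integers $z$ with $|z-c_0|\le(A+1/\kappa+1)\sqrt J$. By (8), there is a constant $c>0$ such that, for large $J$,

$$\sqrt J\rho_0(z)\ge2c\qquad\text{for all } z\in\mathcal Z.\tag{12}$$

*Step 4: a likely event.* Let $H_i=h_1+\dots+h_i$. Define

$$k_i(z)=k\big(v_{i-1},(z-c_0-H_{i-1})/\sqrt J\big)\,1\{v_{i-1}\ge v_*\}.$$

These variables are predictable and bounded, and they are nonnegative by (9). Use (11), the Azuma–Hoeffding inequality, and a union bound over $i\le n$ and the $O(\sqrt J)$ points of $\mathcal Z$. With probability $1-o(1)$, for all such $i$ and $z$,

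$$\frac1J\sum_{r\le i}\Delta_r\ge-CJ^{-1/4},\qquad\frac1J\sum_{r\le i}\Delta_rk_r(z)\ge-CJ^{-1/4}.\tag{13}$$

By Kolmogorov's inequality, $\max_i|H_i|\le A\sqrt J$ with probability at least $1-B^2/A^2$. Let $\mathcal E$ be the event on which all the bounds of Steps 3 and 4 hold. On $\mathcal E$, every $v_i$ lies in $[v_*,v^*]$ for large $J$.

*Step 5: on $\mathcal E$, every $\chi_i$ equals one for large $J$.* Suppose that $\chi_1=\dots=\chi_i=1$, where $0\le i<n$. Let $Q_r=W_1+\dots+W_r$, so that $c_r=c_0+Q_r+H_r$. For $r\le i$ and $z\in\mathcal Z$, put $v=v_{r-1}$ and $x=(z-c_0-H_{r-1})/\sqrt J$. By (5),

$$
\begin{aligned}
\sqrt J\{\rho_r(z+Q_r)-\rho_{r-1}(z+Q_{r-1})\}
={}&h_r\Big\{u\Big(v,x+\frac{W_r-1}{\sqrt J}\Big)-u\Big(v,x+\frac{W_r}{\sqrt J}\Big)\Big\}\\
&-\Big\{u\Big(v+\frac{\Delta_r}J,x-\frac{h_r}{\sqrt J}\Big)-u(v,x)\Big\}.
\end{aligned}
$$

Each derivative of $u$ is bounded on $[v_*,v^*]\times\mathbb R$. In a Taylor expansion at $(v,x)$, the terms of order $J^{-1/2}$ cancel. What remains is

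$$\frac{h_r(1-2W_r)-h_r^2}{2J}\,u_{xx}-\frac{\Delta_r}J\,u_v+O(J^{-3/2})=\frac{\Delta_rk_r(z)}J+O(J^{-3/2}).$$

Sum over $r\le i$ and apply (12) and (13). For large $J$,

$$\mu_i(z+Q_i)\ge\rho_i(z+Q_i)\ge c/\sqrt J\qquad\text{for all } z\in\mathcal Z.$$

Now $|U_i(s-1)-U_i(s)|=O(1/J)$, and this difference vanishes unless $|s-c_i|\le\sqrt J/\kappa+1$. For such $s$ and $0\le w\le m$, the integer $s-w-Q_i$ lies in $\mathcal Z$. Thus $\mu_i(s-w)\ge c/\sqrt J$, which gives $\chi_{i+1}=1$. None of the thresholds on $J$ depends on $i$, so the induction is complete.

*Step 6: the variance.* On $\mathcal E$ we have $\lambda_i=\int u(v_{i-1},x)\,dx+O(J^{-1/2})$. By (8),

$$0\le1-\int u\,dx\le\int\sqrt{2\kappa\gamma}\,dx\le\sqrt{2\kappa}\,(8\pi v^*)^{1/4}.$$

After centering, the summands in (10) are martingale differences orthogonal to $c_0$. Their conditional variances are at most $\sigma_h^2+C_1|\lambda_i-1|$, where $C_1$ depends only on $m$ and $B$. Also $\operatorname{Var}_\omega c_0\le n_0/4$ and $n\le J/m$. Therefore

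$$\operatorname{Var}_\omega(T_J)/J\le V_{\mathcal H}(\omega)+\varepsilon/4+C_2(\sqrt\kappa+A^{-2})+o(1),$$

where $C_2$ depends only on $m$ and $B$. Choose $\kappa$ small and $A$ large, and then choose $J_0$. ∎

The second lemma turns equations satisfied by the population into controls. For a function $f$ of a vector $q=(q_x)$, write $\partial_xf=\partial f/\partial q_x$.

**Lemma 2.** *Let $X$ take $D$ values, let $Y$ be a binary function of $X$, let $f$ be smooth on $\mathbb R^D$, and let $\delta>0$. For all large $m$ there is a bounded statistic $h$ such that, for every probability vector $q$,*

$$E_qh=-mf(q),\qquad\big|\operatorname{Var}_q(W+h)/m-\operatorname{Var}_q\{Y-\partial_Xf(q)\}\big|\le\delta.$$

*It uses a block of $m$ items, independent randomization, and an expected number of at most $\delta m$ supplementary items. If $f$ is a polynomial, it uses only the block.*

**Proof.** Let $f$ be a polynomial. Estimate each monomial $q_{x_1}\cdots q_{x_k}$ by the U-statistic with kernel $1\{X_1=x_1,\dots,X_k=x_k\}$. This gives a bounded unbiased estimator $\hat f_m$. By the projection of Hoeffding (1948), $m\{\hat f_m-f(q)\}$ is the centered sum of the $\partial_{X_i}f(q)$ plus a remainder of variance $O(1)$, uniformly in $q$. Take $h=-m\hat f_m$.

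Now let $f$ be smooth, and fix a small $\delta'\in(0,1)$. Take a smooth cutoff that equals one on $[0,1]^D$ and is supported in $(-\pi,\pi)^D$. Polynomials are dense in $C^{D+3}([-\pi,\pi]^D)$. Multiplying the approximation error by the cutoff and expanding in a Fourier series, we find a polynomial $p$ such that, on $[0,1]^D$,

$$|\nabla f-\nabla p|\le\delta',\qquad f(q)-p(q)=\sum_{t\in\mathbb Z^D}\zeta_te^{\mathrm it\cdot q},\qquad\sum_t|\zeta_t|(2+|t|^2)\le\delta'^2.$$

We estimate each exponential by a Poisson estimator (Beskos et al., 2006). Put $\lambda=1+|t|^2$ and $\lambda'=(\lambda^2+|t|^2)^{1/2}\le\lambda+1/2$. Take a Poisson$(\lambda')$ number of supplementary items $X_i'$ and set

$$G_t=e^{\lambda'-\lambda}\prod_i\frac{\lambda+\mathrm i\,t_{X_i'}}{\lambda'}.$$

The Poisson generating function gives $E_qG_t=e^{\mathrm it\cdot q}$. Each factor in the product has modulus at most one, so $|G_t|\le2$.

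Select $t$ with probability $|\zeta_t|/\delta'$ and return $\xi=\delta'\operatorname{Re}(\zeta_tG_t/|\zeta_t|)$. With the remaining probability return $\xi=0$. Then $E_q\xi=f(q)-p(q)$ and $|\xi|\le2\delta'$, and the expected number of items used is at most $\delta'$.

With independent copies $\xi_1,\dots,\xi_m$, put $h=-m\hat p_m-\sum_i\xi_i$. It has the required mean. The $\xi_i$ are independent of the block and add at most $4\delta'^2$ to the variance per item. The claim follows from the polynomial case when $\delta'$ is small. ∎

We also need one identity. Consider a model with finitely many cells, score $\dot\ell$ and nonsingular information $I$. The vector $b(x)=Y(x)-\tau-\nabla\tau^\top I^{-1}\dot\ell(x)$ satisfies

$$\sum_xb(x)\nabla q_\omega(x)=E_\omega[b\,\dot\ell]=0,\qquad\operatorname{Var}_\omega\{Y-b(X)\}=\nabla\tau^\top I^{-1}\nabla\tau.\tag{14}$$

Thus $b$ is normal to the model at $q_\omega$.

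### Proof of Theorem 3

*Parts (a) and (b).* Let $\nu$ be the population law of one record. By C1, $q_\omega\ll\nu$ for almost every $\omega$. By (4), the observed distribution determines which bounded functions of $m$ items have mean zero for almost every $\omega$.

For each size $m$ and each integer bound, take a countable subset of these functions that is dense in $L^1(\nu^m)$. List all the chosen functions as $h^{(1)},h^{(2)},\dots$, with sizes $m_1,m_2,\dots$. Discard the union of their exceptional null sets. Bounded convergence in $L^1(\nu^m)$ implies convergence in $L^2(q_\omega^m)$. The unbiased scores in (7) are exactly those of the form $(W+h)/m$. Hence, for every examinee,

$$V(\omega)=\inf_k\operatorname{Var}_\omega(W+h^{(k)})/m_k.$$

At stage $l\ge2$, use the block size $m=m_1\cdots m_l$ and $\varepsilon=1/l$. Let $\mathcal H_l$ consist of $0$ and, for each $k\le l$, the sum of $h^{(k)}$ over $m/m_k$ disjoint sub-blocks. Then $V_{\mathcal H_l}(\omega)\to V(\omega)$.

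Choose a strictly increasing sequence $J_l$ that exceeds both $lm$ and the threshold of Lemma 1 for stage $l$. Use stage $l$ when $J_l\le J<J_{l+1}$, and use $\mathcal H=\{0\}$ when $J<J_2$. Part (a) follows from Lemma 1. So does

$$\limsup_J\operatorname{Var}_\omega(T_J)/J\le V(\omega)\qquad\text{whenever } a(\omega)>0.$$

Start B uses $n_0\le2J/l=o(J)$ supplementary items and has $a=\tau(1-\tau)/2$. If $\tau\in\{0,1\}$, then $\operatorname{Var}_\omega T_J=0$ by (6), so the bound holds in that case too.

Finally, $T_J/J$ is a bounded unbiased score based on $J+o(J)$ items. The matching lower bound therefore follows from (7).

*Part (c).* Choose $d$ cell probabilities $q_1,\dots,q_d$ whose Jacobian determinant is not identically zero. Their image contains an open set, so they are algebraically independent.

Any $d+1$ rational functions of $d$ variables are algebraically dependent. So for each other cell $x$ there is a nonzero polynomial $f_x(q_1,\dots,q_d,q_x)$ that vanishes on the model. Take one of minimal degree in $q_x$. This degree is positive. By minimality, $\partial_xf_x(q_\omega)$ is a nonzero rational function of $\omega$, and hence is nonzero almost everywhere.

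Where all these derivatives are nonzero, the $D-d$ gradients $\nabla f_x$ are linearly independent and span the normal space of the model. Thus the vector $b$ of (14) is the gradient at $q_\omega$ of a polynomial that vanishes on the model. Lemma 2 gives $V(\omega)\le V_{\rm CR}(\omega)$.

Unbiasedness is an identity between rational functions, so it extends from almost all $\omega$ to the whole open set. The Cramér–Rao inequality then gives $V\ge V_{\rm CR}$. ∎

### Proof of Theorem 4

*Construction.* Fix a sequence of successively finer finite partitions of the record space. Choose them to generate its $\sigma$-field and so that $Y$ is constant on each cell. Let $q^r_\omega$ be the vector of cell probabilities for partition $r$, and let $\mathcal S_r$ be the support of its population distribution. The vector $q_\omega^r$ is the limit of the observed cell frequencies, so the observed distribution determines $\mathcal S_r$. Outside one null set, $q^r_\omega\in\mathcal S_r$ for all $r$.

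For each $r$, consider the smooth functions that vanish on $\mathcal S_r$. Take a countable subset that is dense among them in the $C^1$ norm on the unit cube. List all the chosen functions as $f_1,f_2,\dots$, with partitions $r_1,r_2,\dots$. Put

$$V_k(\omega)=\operatorname{Var}_\omega\{Y-\partial_Xf_k(q^{r_k}_\omega)\},$$

where $X$ stands for its cell.

At stage $l$, apply Lemma 2 to $f_1,\dots,f_l$, with $\delta=1/l$ and a common $m$. The resulting statistics are controls. Let $\mathcal H_l$ consist of them and $0$, and schedule the stages as in the proof of Theorem 3. Lemma 1 gives a rescoring for every $J$ and

$$\limsup_J\operatorname{Var}_\omega(T_J)/J\le\inf_kV_k(\omega).\tag{15}$$

The expected numbers of supplementary items are at most $n_0$ for the start, $n_0$ for the selection and $J/l$ for the updates. Their sum is $o(J)$.

*Efficiency.* Let the model be smooth and let $\omega$ be regular. The score for partition $r$ is the conditional expectation of $\dot\ell$ given the cell. By martingale convergence in $L^2$, its information $I_r$ tends to $I(\omega)$. So for some $r_0$, the map $q^{r_0}$ has rank $d$ at $\omega$ and is injective on an open neighbourhood $O$ of $\omega$. The same then holds for every finer partition.

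The relatively open sets $\{\omega':q^r_{\omega'}\ne q^r_\omega\}$ increase with $r$. They cover the compact set $\Omega\setminus O$, because the laws are distinct. Hence, for large $r$, $\omega$ is the only preimage of $q^r_\omega$. By compactness, $q^r(\Omega)$ coincides with a smooth $d$-dimensional manifold in a small ball around $q^r_\omega$.

Every normal vector at that point is the gradient of a smooth function that is supported in the ball and vanishes on the manifold. Such a function vanishes on $\mathcal S_r\subset q^r(\Omega)$. Apply this to the vector $b$ of (14). By the density of the list,

$$\inf_kV_k(\omega)\le\nabla\tau^\top I_r^{-1}\nabla\tau.$$

Letting $r\to\infty$ and using (15) completes the proof. ∎

### Proof of Proposition 1

By (4), the product $\{g(X_1)-Y_1\}\{g(X_2)-Y_2\}$ has mean $\int\beta_g^2\,d\Pi$. It lies in $[-1,1]$, while $g(1-g)$ lies in $[0,1/4]$. By Hoeffding's inequality and a union bound, with probability at least $1-\alpha$ the two sample means are within $e_N$ and $e_N/8$ of their expectations for all $g\in\mathcal G$. Both claims about $\hat g$ follow.

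For the last claim,

$$\operatorname{Var}_\omega g=(\tau+\beta_g)(1-\tau-\beta_g)-E_\omega\, g(1-g),$$

and $x(1-x)$ is 1-Lipschitz on $[0,1]$. ∎
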